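# Solving the random 0–1 multi-objective knapsack problem in time nearly linear in the output

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the 0–1 knapsack problem with a fixed number $p\ge2$ of objectives on random instances. The $n$ items are drawn independently from a density that is positive and Lipschitz on a convex body, and the capacity is a fixed fraction of the total weight. We give a deterministic real-RAM algorithm that computes all non-dominated vectors in expected time $n^{2p-2}(\log n)^{O(1)}$. More generally, for $0\le\varepsilon\le1/n$, it computes a reduced $(1+\varepsilon)$-approximation in expected time $\min\{1/\varepsilon,n^2\}^{p-1}(\log n)^{O(1)}$.

These bounds are optimal up to logarithmic factors, because with high probability every correct output is that large. In the bi-objective case, the expected time is nearly linear in the size of the input and output for every $\varepsilon\in[0,1]$.

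**Keywords:** multi-objective knapsack problem, approximation, dynamic programming, average-case analysis, output-sensitive algorithms.

## 1 Introduction

An algorithm for a multi-objective combinatorial problem pays two costs. It must write down a large set of solutions, and it must search for each of them, usually by solving an NP-hard problem. The first cost is unavoidable. This paper asks whether, on typical knapsack instances, the second one is.

Bazgan et al. (2009a,b) designed an exact method and a fully polynomial time approximation scheme (fptas) for the 0–1 multi-objective knapsack problem, both based on dynamic programming with several dominance relations. On random instances, their fptas is much faster than that of Erlebach et al. (2002). Its limit is the number of intermediate states. On their largest instances of type D, it stores about ten million states in order to return about three hundred vectors.

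The theoretical bounds show a similar gap. Beier and Vöcking (2004a) proved that the dynamic program of Nemhauser and Ullmann (1969) takes expected polynomial time for one objective. With $p$ independent uniform profits, each phase has $O(n^{2p})$ undominated states in expectation (Moitra and O'Donnell, 2012; Brunsch and Röglin, 2015). With fast filtering, this gives expected time $n^{2p+1}(\log n)^{O(1)}$, the best published bound that we know for the exact version. In the other direction, Brunsch et al. (2014) proved that a related model with unit weights has $\Omega(n^{p-3/2})$ efficient solutions in expectation. Nearly optimal expected time is known for a single objective (Beier and Vöcking, 2004b).

We close the gap, up to logarithmic factors, for every fixed $p\ge2$. Items are independent, with a common density that is positive and Lipschitz on a convex body, and the capacity is a fixed fraction of the total weight. For $0\le\varepsilon\le1/n$, our algorithm returns a reduced $(1+\varepsilon)$-approximation after
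$$\min\{1/\varepsilon,n^2\}^{p-1}(\log n)^{O(1)}$$
real-RAM operations in expectation (Theorem 3). With high probability, every $(1+\varepsilon)$-approximation has this size up to logarithmic factors (Theorem 4). For the exact bi-objective problem, the exponent of $n$ thus drops from 5 to the optimal value 2. Under the Strong Exponential Time Hypothesis, the corresponding worst-case bound is false (Proposition 4).

Several ingredients are classical:

- The front is explored region by region, as in two-phase methods (Visée et al., 1998).
- In each region, only a core of items with small reduced profit matters (Lueker, 1982; Goldberg and Marchetti-Spaccamela, 1984; Dyer and Frieze, 1989). Gomes da Silva et al. (2008) studied bi-objective cores experimentally.
- The work is bounded by counting the subsets of the core whose cost is below the integrality gap, as in Goldberg and Marchetti-Spaccamela (1984) and Dey et al. (2021).

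Such counts give a polynomial whose degree depends on the constant in the gap. Our main step is to obtain the exponent $p$: if the search stops as soon as a region is certified, the expected count is at most $n^p(\log n)^{O(1)}$. A variant of the method of Horowitz and Sahni (1974) then extracts the subsets that nearly fill the knapsack without generating the others.

Section 2 introduces the model and the linear relaxation. Section 3 describes the algorithm and proves its validity. Section 4 bounds the number of states. Section 5 derives the running time and the lower bounds, and Section 6 concludes.

## 2 Preliminaries

Inequalities between vectors are componentwise, $\mathbf 1$ is the all-ones vector, and $\ell=\ln n$ with $n\ge3$.

### 2.1 The 0–1 multi-objective knapsack problem

Item $k$ has a profit vector $v^k\in[0,1]^p$ and a weight $w^k\in(0,1]$. The capacity satisfies $0<W<\sum_kw^k$. For $x\in[0,1]^n$, let $f(x)=\sum_kx_kv^k$ and $w(x)=\sum_kx_kw^k$. A *feasible solution* is a vector $x\in\{0,1\}^n$ with $w(x)\le W$. It is *efficient* if no feasible $x'$ satisfies $f(x')\ge f(x)$ and $f(x')\neq f(x)$.

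A *$(1+\varepsilon)$-approximation* is a set of feasible solutions that contains, for every feasible $x$, some $x'$ with $(1+\varepsilon)f(x')\ge f(x)$. It is *reduced* if $f(x')\ge f(x)$ never holds for two distinct members. The exact version is the case $\varepsilon=0$, where we set $1/\varepsilon=\infty$.

Time is counted in arithmetic operations and comparisons on real numbers. As in Bazgan et al. (2009b), the output is the list of criterion vectors. Algorithm 1 also gives a description of polylogarithmic length for each solution.

### 2.2 Random instances

**Definition 1 (Random instance)** *Fix $p\ge2$, $\beta\in(0,1)$, a compact convex set $K\subseteq[0,1]^{p+1}$ with nonempty interior, and a probability density $\rho$ that is positive and Lipschitz on $K$ and zero elsewhere. In a random instance, the pairs $(v^k,w^k)$ are independent with density $\rho$, and $W=\beta\sum_kw^k$.*

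After scaling, this covers the continuous versions of the bi-objective types A, B, C and D and of the tri-objective type A of Bazgan et al. (2009b).

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on the model and on a parameter $A$ introduced in Section 4. The notation $\tilde O$ hides a factor $C\ell^C$. We use two published results.

**(F1)** (Brunsch and Röglin, 2015, Theorem 4.) Consider any subset of $\{0,1\}^n$, one arbitrary objective, and $p$ linear objectives whose coefficients are independent with quasiconcave densities $[-1,1]\to[0,\phi]$. For fixed $p$ and $j$, the $j$th moment of the number of non-dominated vectors is $O((n^{2p}\phi^p)^j)$.

**(F2)** (Rudelson and Vershynin, 2015, Theorem 1.2.) A sum of $n$ independent real variables with densities at most $D$ has density at most $D\sqrt{2/n}$.

### 2.3 Reduced profits

A *multiplier* is a pair $\theta=(\lambda,\mu)$ with $\lambda\in\mathbb R^p_+$, $\sum_i\lambda_i=1$ and $\mu\ge0$. The *reduced profit* of item $k$ is $r_k=\lambda\cdot v^k-\mu w^k$. Let $x^\theta$ select the items with $r_k>0$, and put
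$$H_\theta=\sum_k\max\{r_k,0\}+\mu W,\qquad \sigma(\theta)=W-w(x^\theta).$$
For every $x\in[0,1]^n$,
$$H_\theta-\lambda\cdot f(x)=\sum_k|r_k|\,|x_k-x_k^\theta|+\mu\,(W-w(x)).\tag{1}$$
We write $x^\theta\oplus F$ for the vector obtained by flipping the coordinates in $F$.

**Definition 2 (Supported vector)** *A vector $\bar x\in[0,1]^n$ is supported by $\theta$ if $w(\bar x)=W$ and $\bar x_k=x^\theta_k$ whenever $r_k\ne0$.*

In this case $\mu W\le\lambda\cdot f(\bar x)\le n$, so $\mu\le n/W$.

**Lemma 1** *For every feasible $x$, there are a multiplier $\theta$ and a vector $\bar x$ supported by $\theta$ such that $f(\bar x)\ge f(x)+t\mathbf 1$, where $t=H_\theta-\lambda\cdot f(x)\ge0$.*

**Proof:** Maximize $t$ subject to $f(\bar x)\ge f(x)+t\mathbf 1$, $w(\bar x)\le W$ and $\bar x\in[0,1]^n$. Profits are nonnegative, so some optimum has $w(\bar x)=W$. Let $\theta$ be an optimal dual solution. By complementary slackness, $\theta$ supports $\bar x$ and $\lambda\cdot f(\bar x)=\lambda\cdot f(x)+t$. By (1), $\lambda\cdot f(\bar x)=H_\theta$. □

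For a random item, define
$$\bar\sigma(\theta)=\mathbb E[(\beta-1_{r>0})w],\qquad \Theta=\{\theta:\ |\bar\sigma(\theta)|\le\tfrac12\min\{\beta,1-\beta\}\,\mathbb Ew\}.$$
Then $\sigma(\theta)$ is a sum of $n$ independent terms of mean $\bar\sigma(\theta)$. Both $\sigma$ and $\bar\sigma$ are nondecreasing in $\mu$.

**Lemma 2** *Uniformly over $\theta\in\Theta$:*

*(a) $c\le\mu\le C$, and the hyperplane $\{r=0\}$ contains the center of a ball of radius $c$ included in $K$;*

*(b) $\mathbb E[v_i1_{r>0}]\ge c$ for all $i$, and $\bar\sigma(\lambda,\mu+\Delta)-\bar\sigma(\lambda,\mu)\ge c\Delta$ for $0\le\Delta\le c$.*

**Proof:** The function $\bar\sigma$ is continuous. It equals $-(1-\beta)\mathbb Ew$ at $\mu=0$ and tends to $\beta\,\mathbb Ew$, uniformly in $\lambda$, as $\mu\to\infty$. Hence $\Theta$ is compact and avoids $\mu=0$. On $\Theta$ both signs of $r$ have positive probability, so the hyperplane meets the interior of $K$. Compactness gives (a).

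In the concentric ball of half the radius, the density and all coordinates are at least $c$. The parts of this ball where $r>0$ and where $0<r\le\Delta w$ have volumes at least $c$ and $c\Delta$ respectively. This gives (b). □

## 3 Dynamic programming on windows

We first show how to list states quickly (Section 3.1). We then divide the front into windows (Section 3.2) and state the algorithm (Section 3.3). For quantities $\xi_k$ indexed by items, $\xi(F)$ denotes $\sum_{k\in F}\xi_k$.

### 3.1 Listing the states that nearly fill the knapsack

**Proposition 1** *Consider $M$ items with costs $\xi_k\ge0$ and real numbers $d_k$, a budget $g\ge0$ and an interval $I$. Let $N$ be the number of sets $F$ with $\xi(F)\le g$, and suppose that $N'$ of them satisfy $d(F)\in I$. These $N'$ sets can be listed in time $(\sqrt N+N')(M+2)^{O(1)}$, without knowing $N$.*

**Proof:** Sort the items so that $\xi_1\ge\dots\ge\xi_M$, and fix an integer $D\ge1$. For $0\le j\le M$, let $\mathcal A_j$ consist of the $(M+1)D$ cheapest subsets of $[j]=\{1,\dots,j\}$, or of all subsets if there are fewer. Let $\alpha_j$ be the cost of the $D$th cheapest subset, with $\alpha_j=\infty$ if there is none. For $j<M$, put
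$$\mathcal B_j=\{E\subseteq\{j+1,\dots,M\}:\ \xi(E)\le g-\alpha_j\},$$
and let $\mathcal B_M=\{\emptyset\}$. Combining $\mathcal B_j$ with the $D$ cheapest subsets of $[j]$ shows that $|\mathcal B_j|\le N/D$ for $j<M$.

We claim that every $F$ with $\xi(F)\le g$ is, for some $j$, the union of a member of $\mathcal A_j$ and a member of $\mathcal B_j$. Let $a_j$ count the subsets of $[j]$ of cost at most $\xi(F\cap[j])$. Deleting the last element of such a subset, if it is nonempty, lowers its cost by at least $\xi_j$ and leaves a set counted by $a_{j-1}$. Hence $a_0=1$ and $a_j\le(M+1)a_{j-1}$.

Take the largest $j$ with $a_j\le(M+1)D$. Then $F\cap[j]\in\mathcal A_j$. If $j<M$, we have $a_j>D$, so $\xi(F\cap[j])\ge\alpha_j$ and $F\setminus[j]\in\mathcal B_j$. This proves the claim.

All these lists can be built by adding one item at a time. Try $D=1,2,4,\dots$, abandoning a value as soon as some $\mathcal B_j$ has more than $D$ members. A value $D\le2\sqrt N$ succeeds. For each member of $\mathcal A_j$, a two-dimensional range query (de Berg et al., 2008) reports its admissible partners in $\mathcal B_j$. Each set is reported at most $M+1$ times. □

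### 3.2 Windows and test points

Identify $\theta$ with $(\lambda_1,\dots,\lambda_{p-1},\mu)\in\mathbb R^p$. Consider a closed dyadic cube of side $s$ with lower corner $\theta$. On this cube, each reduced profit differs from its value $r_k$ at $\theta$ by at most $ps$. Item $k$ is *undecided* if $|r_k|\le ps$. The cube is *active* if $\theta$ is a multiplier and $|\sigma(\theta)|$ is at most the number of undecided items.

Let $s_*$ be the largest power of two with $pns_*\le\ell^{-4}$. Start from the cubes $[0,1]^{p-1}\times[j,j+1]$, for integers $0\le j\le n/W$, and subdivide the active cubes until the side is $s_*$.

With each cube we store $f(x^\theta)$, $w(x^\theta)$ and the undecided items. An item that is decided in a cube is decided, with the same sign, in its children. A subdivision therefore takes time linear in the number of undecided items, plus a constant.

**Definition 3 (Window, test point)** *A window is an active cube of side $s_*$ produced in this way. We name it by its corner $\theta$, and write $U_\theta$ for its set of undecided items. For an integer $1\le m\le n$, a test point is a point $y\in\frac1m\mathbb Z^p$ such that $|\lambda\cdot y-H_\theta|\le1/m$ and $\|y-f(x^\theta\oplus U)\|_\infty\le p+1$ for some $U\subseteq U_\theta$.*

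There are $O(2^{|U_\theta|}m^{p-1})$ test points. They can be listed by solving for a coordinate with $\lambda_i\ge1/p$.

**Proposition 2** *If $\bar x$ is supported by $\theta'$, then $\theta'$ lies in some window $\theta$. If moreover $|U_\theta|\le\ell^4$, this window has a test point $y\ge f(\bar x)$.*

**Proof:** Consider a nested sequence of cubes containing $\theta'$. In each of them, $\bar x$ agrees with $x^\theta$ on the decided items. Since $w(\bar x)=W$, each is active.

For the last cube, (1) gives $H_\theta-1/n\le\lambda\cdot f(\bar x)\le H_\theta$. Consider the vectors of $[0,1]^n$ that have image $f(\bar x)$ and agree with $x^\theta$ outside $U_\theta$. They form a polytope whose vertices have at most $p$ fractional coordinates. Hence $\|f(\bar x)-f(x^\theta\oplus U)\|_\infty\le p$ for some $U\subseteq U_\theta$. Rounding $f(\bar x)$ up to $\frac1m\mathbb Z^p$ gives $y$. □

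### 3.3 The algorithm

Let $J$ be a group of $m$ items. In a window $\theta$, define the *cost* of item $k$ as $\xi_k=m|r_k|$, and let
$$L_g=\{x=x^\theta\oplus F:\ F\subseteq J\cup U_\theta,\ \ \xi(F)\le g,\ \ w(x)\le W,\ \ m\mu(W-w(x))\le g\}.$$

> **Procedure** Search$(\theta,J)$. For $g=1,2,\dots$:
>
> 1. If more than $\ell^4$ items of $J\cup U_\theta$ have cost at most $g$, give up.
> 2. Compute $L_g$ by applying Proposition 1 to these items.
> 3. Return $L_g$ if every test point $y$ has some $x\in L_g$ with $f(x)\ge y-\frac{g-1}m\mathbf 1$ (exact mode), or with $(1+\varepsilon)f(x)\ge y$ (approximate mode).

> **Algorithm 1:** Computing a reduced $(1+\varepsilon)$-approximation, $0\le\varepsilon\le1/n$.
>
> 1. If $\varepsilon>0$ and $m=\lceil\ell^4/(\varepsilon n)\rceil$ satisfies $m\lceil\ell\rceil\le n$, use the approximate mode. The groups are then the first $\lceil\ell\rceil$ blocks of $m$ items. Otherwise use the exact mode, with one group of $m=n$ items.
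> 2. Compute the windows.
> 3. In each window, interleave Search$(\theta,J)$ over all groups $J$ until one call returns a list. If all calls give up, give up.
> 4. Merge the lists, and delete dominated and repeated criterion vectors.

Step 3 of Search uses range trees, and the final filtering uses the algorithm of Kung et al. (1975). Both take polylogarithmic time per point.

**Theorem 1** *On any instance, if Algorithm 1 returns a set, this set is a reduced $(1+\varepsilon)$-approximation. In the exact mode, its image is the set of all non-dominated vectors.*

**Proof:** All listed solutions are feasible. Undecided items have cost at most 1, so every window has $|U_\theta|\le\ell^4$. Let $x$ be feasible. Take $\theta'$, $\bar x$ and $t$ from Lemma 1, and then $\theta$ and $y$ from Proposition 2. We have $y\ge f(x)+t\mathbf 1$. In the approximate mode, the stopping test gives the result.

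In the exact mode, suppose that $x$ is efficient, and let $L_g$ be the list returned in this window. The stopping test forces $t\le(g-1)/n$. Write $x=x^\theta\oplus F$, and let $r'_k$ be the reduced profits at $\theta'$. Every $k\in F$ satisfies
$$|r_k|\le|r_k'|\,|x_k-x_k^{\theta'}|+ps_*.$$
Indeed, either $x_k\ne x_k^{\theta'}$, or $x^\theta_k\ne x_k^{\theta'}$ and then $|r_k|\le|r_k-r'_k|$.

By (1) at $\theta'$, each item of $F$ has cost at most $g-1+\ell^{-4}\le g$. Thus $|F|\le\ell^4$, and summing gives $\xi(F)\le g-1+|F|\ell^{-4}\le g$. Finally $\mu\le\mu'$, so $\mu(W-w(x))\le t$. Hence $x\in L_g$. □

Algorithm 1 need not return on every instance. The *complete algorithm* alternates its steps with those of the Nemhauser–Ullmann dynamic program, which solves the exact version, and stops when either has an answer. It is correct on every instance and uses no knowledge of the distribution.

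## 4 The number of states

Fix $\theta\in\Theta$ and a group of $m$ random items, and put $\Lambda=\ln m$. The *displacement* of item $k$ is $u_k=-v^k$ if $r_k>0$, and $u_k=v^k$ otherwise. Thus $f(x^\theta\oplus F)=f(x^\theta)+u(F)$.

**Definition 4 (Core, covering budget)** *The core consists of the items of the group with $\xi_k\le\Lambda^3$. Let $N(g)$ be the number of its subsets of cost at most $g$. The covering budget $g^*$ is the least integer with the following property. For every $z\in[-p-2,p+2]^p$, some set $F$ of core items, each of cost greater than 1, satisfies $\xi(F)\le g^*$ and $\|u(F)-z\|_\infty\le1/m$.*

**Theorem 2** *Fix $A\ge1$. For all sufficiently large $m$ and all $\theta\in\Theta$, there is an event $\mathcal E$ determined by the core, with $\mathbb P(\mathcal E)\ge1-m^{-A}$, on which the core has at most $C\Lambda^3$ items and $g^*\le C\Lambda^2$. Moreover,*
$$\mathbb E[1_{\mathcal E}\,N(g^*+5)]\le m^p\Lambda^C.$$

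The exponent $p$ is the best possible, since $\Omega(m^p)$ points are needed for the covering. We pass to a symmetric model (Section 4.1), study the sums $u(F)$ at a coarse scale (Section 4.2), control two sources of loss (Section 4.3), and descend to the scale $1/m$ (Section 4.4). It suffices to obtain failure probability $O(m^{-A})$, since $A$ is arbitrary.

### 4.1 A symmetric model

Let $\eta=\Lambda^{-4}$, and tile $\mathbb R^p$ by cubes of side $\eta$ centered on $\eta\mathbb Z^p$.

**Lemma 3** *There is an even function $\Psi:\mathbb R^p\to[0,C]$, constant on each tile, zero outside $[-2,2]^p$ and with $\int\Psi\ge c$, that has the following property. On configurations of at most $\Lambda^4$ points, the law of the core $\{(\xi_k,u_k)\}$ is at most $C$ times the law of the Poisson process of intensity $\Psi(u)\,d\xi\,du$ on $[0,\Lambda^3]\times\mathbb R^p$.*

**Proof:** The density of $(r,v)$ is $\mu^{-1}\rho(v,(\lambda\cdot v-r)/\mu)$. Let $\psi(v)$ be its supremum over the tile of $v$ and over $|r|\le\Lambda^3/m$, and set $\Psi(u)=\psi(u)+\psi(-u)$. If $\varphi$ is the density of $(\xi,u)$, then $m\varphi(\xi,u)\le\Psi(u)$ for $\xi\le\Lambda^3$. The bounds on $\Psi$ follow from Lemma 2(a).

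Taking the supremum changes the density by $O(\eta)$, unless $(v,\lambda\cdot v/\mu)$ is within $C\eta$ of the boundary of $K$. Such points lie between the dilates of $K$ by factors $1\pm C\eta$ about the center in Lemma 2(a). That center is on the hyperplane, so the corresponding $v$ have measure $O(\eta)$. With $\pi=\mathbb P(\xi\le\Lambda^3)$, the total intensity is therefore $m\pi+O(\eta\Lambda^3)=m\pi+o(1)$.

A configuration of $M$ points has density at most $(1-\pi)^{m-M}\prod_km\varphi(\xi_k,u_k)$ in the true model. Its density in the Poisson model is $e^{-m\pi-o(1)}\prod_k\Psi(u_k)$. The ratio is at most $e^{M\pi+o(1)}\le C$. □

The true core has more than $\Lambda^4$ items with probability $m^{-\omega(1)}$. It is therefore enough to prove Theorem 2 in the Poisson model, which we use for the rest of this section. There, $u_k=e_k+\zeta_k$, where $e_k$ is the center of a tile and has a symmetric law, and $\zeta_k$ is uniform on the central tile. Given the costs, all the $e_k$ and $\zeta_k$ are independent.

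### 4.2 Distribution at a coarse scale

Put $t_k=\xi_k/\Lambda$, $X_k=(t_k,u_k)$, and
$$\kappa=2\lceil3\ln\Lambda\rceil,\qquad R=p+3+2\kappa,\qquad h=e^{-\sqrt\Lambda},\qquad A'=2A+p+2.$$
Among the items of cost greater than 1, the $\kappa$ cheapest are *reserved* and the others are *ordinary*. Define
$$Z(b,\gamma)=\prod_{k\text{ ordinary}}(1+e^{-bt_k+\gamma\cdot u_k}).$$

**Lemma 4** *There are constants $t_0,b_0\ge2$ such that the following hold with probability $1-O(m^{-A})$.*

- *(R1) For each integer $j\ge1$, at most $Cj\Lambda$ items have $t_k\le j$.*
- *(R2) $Z(b_0,0)\le m$.*
- *(R3) For each unit vector $a$, at least $4A'\Lambda$ ordinary items have $t_k\le t_0$ and $a\cdot u_k\ge c$.*
- *(R4) For each $\omega\in\mathbb R^{p+1}$ with $1\le|\omega|\le h^{-2}$, at least $\Lambda$ ordinary items have $t_k\le t_0$ and $\cos(\omega\cdot X_k)\le1-c$.*

**Proof:** Property (R1) is a Poisson tail bound. For (R2), the exponential formula for Poisson processes gives
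$$\mathbb E\,Z(b_0,0)^{A+1}\le\exp\Big(C\Lambda\int_0^\infty\big[(1+e^{-b_0t})^{A+1}-1\big]dt\Big).$$
This is at most $m$ for large $b_0$, and Markov's inequality applies.

Since $\Psi$ is even, bounded and of bounded support, for small $c$ each of the regions $\{a\cdot u\ge2c\}$ and $\{\cos(\omega\cdot X)\le1-2c\}$ carries a fixed fraction of the intensity in every strip $j\le t\le j+1$. For large $t_0$, each region thus contains at least $5A'\Lambda$ items with $1\le t_k\le t_0$, except with probability $m^{-A-1}$. Take a union bound over nets of small constant mesh for $a$ and $\omega$. These nets have $m^{o(1)}$ points. Finally, discard the $\kappa=o(\Lambda)$ reserved items. □

We call a configuration with these properties *regular*. Regularity does not depend on the reserved displacements. By (R1) the core has at most $C\Lambda^3$ items, so $\|\zeta(F)\|_\infty\le1$ for every $F$. By (R3), the reserved items have $t_k\le t_0$.

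Let $\mathcal F_G$ be the family of sets $F$ of ordinary items with $t(F)\le G$ and $\|e(F)\|_\infty\le R+2$. It does not depend on the offsets $\zeta_k$. With $c$ as in (R3), put $\Gamma=4b_0t_0/c$ and
$$\mathcal D=\{(b,\gamma):\ 1/t_0\le b\le4b_0,\ |\gamma|\le\Gamma\}.$$

**Lemma 5** *In a regular configuration, for every $S\in[2\Lambda,A'\Lambda]$ there are $(b,\gamma)\in\mathcal D$ and an integer $1\le G\le C\Lambda$ such that:*

*(a) $|\mathcal F_G|\le e^S\Lambda^C$;*

*(b) for every $y\in[-R,R]^p$, at least $e^S\Lambda^{-C}h^p$ members of $\mathcal F_G$ satisfy $\|u(F)-y\|_\infty\le h$;*

*(c) for every $\tau\ge0$, at most $e^{S+C(1+\tau)}Z(b,0)/Z(b,\gamma)$ sets of ordinary items satisfy $t(F)\le G+\tau$.*

**Proof:** Maximize $(S-\ln Z(b,\gamma))/b$ over $\mathcal D$. By (R2), the value at $(b_0,0)$ is at least $S/(2b_0)$. When $b=4b_0$, it is at most $S/(4b_0)$. When $b=1/t_0$ or $|\gamma|=\Gamma$, (R3) gives $\ln Z\ge4A'\Lambda\ln(1+e^{-1})>S$, so the value is negative. The maximum $G_0$ is thus attained at an interior point $(b,\gamma)$, and $0<G_0\le t_0S$. Let $G=\lceil G_0\rceil$.

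Draw a set $F$ of ordinary items with probability
$$P(F)=\frac{e^{-bt(F)+\gamma\cdot u(F)}}{Z(b,\gamma)}=e^{-S-b(t(F)-G_0)+\gamma\cdot u(F)}.\tag{2}$$
The first-order conditions say that $X(F)$ has mean $(G_0,0)$. Since $R=O(\ln\Lambda)$, every member of $\mathcal F_G$ has probability at least $e^{-S}\Lambda^{-C}$, which proves (a). The number in (c) is at most $Z(b,0)e^{b(G+\tau)}$, and $e^{bG_0}=e^S/Z(b,\gamma)$. This proves (c).

For (b), we prove a local limit estimate, using the smoothing method of Stone (1965). Under $P$, items are selected independently with probabilities $q_k\le Ce^{-t_k/t_0}$. By (R1),
$$\sum_kq_k(1+|X_k|)^3\le C\Lambda.$$
Also $q_k(1-q_k)\ge c$ when $t_k\le t_0$. By (R4), the characteristic function $\chi$ of $X(F)-(G_0,0)$ satisfies
$$|\chi(\omega)|\le\exp\Big(-\sum_kq_k(1-q_k)(1-\cos\omega\cdot X_k)\Big)\le e^{-c\Lambda\min\{1,|\omega|^2\}}\tag{3}$$
for $|\omega|\le h^{-2}$. For $|\omega|<1$, this follows by applying (R4) to $j\omega$, with $j=\lceil1/|\omega|\rceil$, and using $1-\cos jx\le j^2(1-\cos x)$.

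Since $1-\cos x\le x^2/2$, the covariance matrix $\Sigma$ has its eigenvalues in $[c\Lambda,C\Lambda]$. For $|\omega|\le\Lambda^{-2/5}$, Taylor's formula gives
$$\chi(\omega)=(1+O(\Lambda^{-1/5}))\,e^{-\omega\cdot\Sigma\omega/2}.$$

Let $\Xi$ be an independent vector with a fixed Schwartz density whose Fourier transform vanishes outside the unit ball. By Fourier inversion and (3), the density of $X(F)+h^2\Xi$ differs uniformly by $o(\Lambda^{-(p+1)/2})$ from the Gaussian density with mean $(G_0,0)$ and covariance $\Sigma$. It is therefore at least $c\Lambda^{-(p+1)/2}$ within distance $\Lambda^{1/3}$ of the mean. As $\mathbb P(|h^2\Xi|>h/2)=O(h^{p+1})$, we obtain
$$P\big(|t(F)-G_0+\tfrac12|\le\tfrac12,\ \ \|u(F)-y\|_\infty\le h\big)\ge c\Lambda^{-(p+1)/2}h^p.$$
Each set in this event belongs to $\mathcal F_G$ and, by (2), has probability at most $e^{-S}\Lambda^C$. This proves (b). □

### 4.3 Two sources of loss

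Cheap sets can be wasted in two ways. Their sums may drift away from the origin, or they may cluster at a fine scale. We measure the drift by
$$Y_1=\max_{(b,\gamma)\in\mathcal D}Z(b,0)/Z(b,\gamma).$$
For the clustering, let $\phi_a$ be the uniform density on $[-a,a]^p$, let $\delta=1/(2m)$, and let $\nu_G$ put a unit mass at $u(F)$ for each $F\in\mathcal F_G$. Define
$$Q_G=\int_{\|\omega\|_\infty\ge\Lambda^8}|\hat\nu_G(\omega)|^2|\hat\phi_\delta(\omega)|^2\,d\omega,\qquad Y_2=1+\sum_{1\le G\le\Lambda^2}\frac{Q_G}{m^p|\mathcal F_G|}.$$

**Lemma 6** *Given any costs satisfying (R1), the conditional expectations of $Y_2$ and $Y_1Y_2$ are at most $\Lambda^C$.*

**Proof:** Condition also on the centers $e_k$. When $\|\omega\|_\infty\ge\Lambda^8$, the characteristic function of $\zeta_k$ has modulus at most $2\Lambda^{-4}$. Hence
$$\mathbb E|\hat\nu_G(\omega)|^2\le\sum_{F,F'\in\mathcal F_G}(2\Lambda^{-4})^{|F\triangle F'|}\le|\mathcal F_G|(1+2\Lambda^{-4})^{C\Lambda^3}\le2|\mathcal F_G|.$$
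Since $\int|\hat\phi_\delta|^2=O(m^p)$, the expectation of $Y_2$ is $O(\Lambda^2)$, whatever the centers.

Replacing each $u_k$ by $e_k$, and moving $(b,\gamma)$ to a net of mesh $\Lambda^{-6}$ in $\mathcal D$, changes $\ln Z(b,0)-\ln Z(b,\gamma)$ by $O(1)$. Therefore
$$Y_1\le C\sum_{(b,\gamma)\text{ in the net}}\ \prod_k\frac1{1-q'_k+q'_ke^{\gamma\cdot e_k}},\qquad q'_k=\frac1{1+e^{bt_k}}\le\frac12.\tag{4}$$
For $0\le q\le1/2$ and real $a$,
$$\frac12\Big(\frac1{1-q+qe^a}+\frac1{1-q+qe^{-a}}\Big)=\frac{1+q(\cosh a-1)}{1+2q(1-q)(\cosh a-1)}\le1.$$
The centers are independent and symmetric, so each product in (4) has expectation at most 1. The net has at most $\Lambda^C$ points, and the right side of (4) does not involve the offsets. The result follows. □

### 4.4 Covering at the scale $1/m$

**Proof of Theorem 2:** Condition on all costs and all ordinary displacements. Assume that the configuration is regular and that $Y_2\le m^{A+1}$. By Lemmas 4 and 6, this fails with probability $O(m^{-A})$.

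*Step 1: most points are covered.* This is a second moment argument, in the spirit of Impagliazzo and Naor (1996). Take $S$ and $G$ as in Lemma 5. Let $V_0$ be the set of $y\in[-R,R]^p$ such that $\|u(F)-y\|_\infty>\delta$ for all $F\in\mathcal F_G$. By Lemma 5(b), the function
$$\Phi=\nu_G*\phi_\delta*\phi_{2h}-\nu_G*\phi_\delta$$
is at least $e^S\Lambda^{-C}$ on $V_0$. Its Fourier transform is $\hat\nu_G\hat\phi_\delta(\hat\phi_{2h}-1)$.

By Lemma 5(a), the frequencies with $\|\omega\|_\infty<\Lambda^8$ contribute at most $e^S\Lambda^Ch^2$ to $\Phi$ at any point. This is less than half of the preceding lower bound, because $h$ is smaller than every fixed negative power of $\Lambda$. The remaining part of $\Phi$ has squared $L^2$ norm at most $CQ_G\le CY_2m^p|\mathcal F_G|$. Consequently,
$$\operatorname{vol}(V_0)\le\Lambda^Ce^{-S}m^pY_2.\tag{5}$$

Let $D=\sup\Psi/\int\Psi$, which lies in $[c,C]$. For $0\le j\le j_{\max}=\lceil A\log_2m\rceil$, define *level $j$* by
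$$e^S=2^j\Lambda^{C_1}m^pY_2.$$
By (5), the constant $C_1$ can be chosen so that $D\operatorname{vol}(V_0)\le2^{-j-2}$. For large $m$, all these values of $S$ lie in $[2\Lambda,A'\Lambda]$.

*Step 2: the reserved items fill the holes.* We use the doubling argument of Erdős and Rényi (1965). Fix a level $j$, number the reserved items $1,\dots,\kappa$, and let $V_i=V_{i-1}\cap(V_{i-1}+u_i)$. By induction, every $y\notin V_i$ with $\|y\|_\infty\le R-2i$ is within $\delta$ of some $u(F\cup E)$, where $F\in\mathcal F_G$ and $E\subseteq[i]$. Moreover,
$$\mathbb E[D\operatorname{vol}(V_i)\mid u_1,\dots,u_{i-1}]\le(D\operatorname{vol}(V_{i-1}))^2.$$

Suppose that $D\operatorname{vol}(V_i)\le a$. By Markov's inequality, each further item fails to bring this quantity down to $a^{3/2}$ with conditional probability at most $a^{1/2}$. Two consecutive items both fail with probability at most $a$.

Apply this to successive pairs of items, with $a_0=2^{-j-2}$ and $a_{i+1}=a_i^{3/2}$. Except with probability $\sum_ia_i\le2^{-j}$,
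$$D\operatorname{vol}(V_\kappa)\le4^{-(3/2)^{\kappa/2}}\le4^{-\Lambda^{1.2}}<Dm^{-p}.$$
In this case we say that level $j$ *succeeds*. Every cube of side $2\delta$ centered in $[-p-2,p+2]^p$ then contains a point outside $V_\kappa$. Hence
$$g^*\le\Lambda(G+\kappa t_0)+1\le C\Lambda^2.$$

*Step 3: counting.* Let $k_0$ be the number of items of cost at most 1. If level $j$ succeeds, Lemma 5(c) with $\tau=\kappa t_0+1$ gives
$$N(g^*+5)\le2^{k_0+\kappa}e^S\Lambda^CY_1\le2^j\,2^{k_0}\Lambda^Cm^pY_1Y_2.$$
Let $\mathcal E$ be the event that our initial assumptions hold and that some level succeeds. It fails with probability $O(m^{-A})$.

The first successful level equals $j$ with conditional probability at most $2^{1-j}$. Averaging over the reserved displacements therefore replaces the factor $2^j$ by at most $2(j_{\max}+1)$. We then apply Lemma 6. Finally $\mathbb E\,2^{k_0}=O(1)$, since $k_0$ is a Poisson variable of bounded mean. □

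## 5 Complexity and optimality

We bound the cost of the windows (Section 5.1) and of the complete algorithm (Section 5.2). We then compare the result with the size of the output (Section 5.3) and with the worst case (Section 5.4).

### 5.1 Computing the windows

Let $\Theta_n$ be the set of multipliers in the grid of mesh $s_*$ with $|\bar\sigma(\theta)|\le2\ell/\sqrt n$. This set is not random. For large $n$ it is included in $\Theta$, and Lemma 2(b) gives
$$|\Theta_n|=\tilde O(n^{p-1/2}).\tag{6}$$

**Proposition 3** *With probability $1-n^{-\omega(1)}$, the windows are computed in time $\tilde O(n^{p-1})$, and every window satisfies $\theta\in\Theta_n$, $|U_\theta|\le C\ell^2$ and $f(x^\theta)\ge cn\mathbf 1$.*

**Proof:** With the stated probability, $W\ge cn$, so only polynomially many cubes can occur. Each $r_k$ has bounded density. By Chernoff and Hoeffding bounds, the following hold simultaneously for all these cubes whose corner $\theta$ is a multiplier, where $s$ denotes the side:

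- there are at most $C(ns+\ell^2)$ undecided items;
- $|\sigma(\theta)-n\bar\sigma(\theta)|\le\ell\sqrt n$;
- if $\theta\in\Theta$, then $f(x^\theta)\ge cn\mathbf 1$.

This gives the claims about windows. It also shows that, when $s$ is below a small constant, active corners lie in $\Theta$.

For such $s$, let $\Delta=C'(s+\ell^2/n)$ with $C'$ large. By Lemma 2(b) and another Chernoff bound, $\sigma(\lambda,\mu+\Delta)-\sigma(\lambda,\mu)$ exceeds twice the bound on undecided items, at every corner in $\Theta$. Since $\sigma$ is monotone, each $\lambda$ has only $O(\Delta/s)=\tilde O(1)$ active values of $\mu$.

There are thus $\tilde O(s^{1-p})$ active cubes of side $s$, and each costs $\tilde O(ns)$. Larger sides cost $O(n)$ in total. Summing over $s\ge s_*$ gives the result. □

### 5.2 Expected running time

**Theorem 3** *On random instances, uniformly for $0\le\varepsilon\le1/n$, the complete algorithm computes a reduced $(1+\varepsilon)$-approximation in expected time $\tilde O(\min\{1/\varepsilon,n^2\}^{p-1})$. In particular, it solves the exact version in expected time $\tilde O(n^{2p-2})$.*

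**Proof:** For large $n$, both modes have $m\ge\ell^4$ and $nm=\tilde O(\min\{1/\varepsilon,n^2\})$. We show that the expected time is $\tilde O((nm)^{p-1})$.

Let $\mathcal G$ be the event that Proposition 3 holds and that, for every $\theta\in\Theta_n$, the event $\mathcal E$ of Theorem 2 holds for at least one group. The groups are independent. In either mode, all groups fail at a given $\theta$ with probability at most $n^{-A}$. Hence $\mathbb P(\mathcal G^c)\le n^{p-A}$ for large $n$.

*Stopping.* Assume $\mathcal G$, and consider a window $\theta$ and a group $J$ satisfying $\mathcal E$. Let $y$ be a test point, with its set $U\subseteq U_\theta$. Apply Definition 4 to
$$z=y-\tfrac{g^*+3}m\mathbf 1-f(x^\theta\oplus U).$$
The resulting set $F$ is disjoint from $U$, and $\xi(U\cup F)\le g^*+1$. For $x=x^\theta\oplus(U\cup F)$,
$$f(x)\ge y-\tfrac{g^*+4}m\mathbf 1,\qquad g^*+1\le m\big(H_\theta-\lambda\cdot f(x)\big)\le g^*+5.\tag{7}$$
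Since $\mu>0$, (1) shows that $x$ is feasible and belongs to $L_{g^*+5}$. In the approximate mode, $f(x)\ge cn\mathbf 1$ and $(g^*+4)/m\le C\varepsilon n/\ell^2$, so $(1+\varepsilon)f(x)\ge y$.

At most $C\ell^3$ items are involved, so Search does not give up. It returns by $g=g^*+5$.

*Cost of one search.* Fix $\theta\in\Theta_n$ and a group $J$. Condition on the identities and values of the items in $U_\theta$ and in the core of $J$. Assume that $\mathcal E$ holds and that $|U_\theta|\le C\ell^2$. The other items remain independent, with bounded densities. By (F2), $\sigma(\theta)$ has conditional density $O(n^{-1/2})$. This has two consequences:

- $\theta$ is a window with conditional probability $\tilde O(n^{-1/2})$;
- a given set of cost at most $g^*+5$ yields a member of $L_{g^*+5}$ with conditional probability $\tilde O(m^{-1}n^{-1/2})$.

There are at most $N^*=2^{|U_\theta\setminus J|}N(g^*+5)$ such sets. The first factor is independent of the group, and $\mathbb E\,2^{|U_\theta|}=O(1)$. Theorem 2 therefore gives $\mathbb E[1_{\mathcal E}N^*]=\tilde O(m^p)$.

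By Proposition 1, the iterations up to $g^*+5$ take time
$$\tilde O\big(m+2^{|U_\theta|}m^{p-1}+\sqrt{N^*}+|L_{g^*+5}|\big)$$
if $\theta$ is a window, and no time otherwise. By Jensen's inequality, their expected cost on the assumed event is
$$\tilde O\big(n^{-1/2}(m+m^{p-1}+m^{p/2})\big)=\tilde O(n^{-1/2}m^{p-1}),$$
where we used $p\ge2$.

On $\mathcal G$, the time spent in a window is $O(\ell)$ times that of any one group satisfying $\mathcal E$. Sum over the groups and over $\Theta_n$, using (6). Including the subdivision and the final filtering, the contribution of $\mathcal G$ to the expected time is $\tilde O((nm)^{p-1})$.

*The exceptional event.* The Nemhauser–Ullmann algorithm takes time $T=O(\sum_k|P_k|^2)$, where $P_k$ is the set of undominated profit–weight vectors of the first $k$ items. Replace $\rho$ by its supremum on each cube of the grid of mesh $1/n$. This step function has integral $1+O(1/n)$. The law of the instance is thus at most a constant times the law obtained from the normalized step function.

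Under the latter law, given the cubes and the weights, the profits are independent and uniform on intervals of length $1/n$. By (F1), $\mathbb ET^2\le n^{C_0}$ for large $n$, with $C_0$ independent of $A$. Take $A=C_0+p$. The Cauchy–Schwarz inequality gives $\mathbb E[1_{\mathcal G^c}T]\le1$. □

### 5.3 Comparison with the size of the output

**Theorem 4** *With probability tending to 1, a random instance has the following property. For every $\varepsilon\in[0,1]$, every $(1+\varepsilon)$-approximation has at least $c\min\{1/\varepsilon,\,n^2/\ln^2n\}^{p-1}$ members.*

**Proof:** Let $\lambda^0=\mathbf 1/p$, and choose $\mu^0$ so that $\bar\sigma(\theta^0)=0$. Let $r^0$ be the corresponding reduced profit of a random item, and put $z^0=\mathbb E[v1_{r^0>0}]$. Take a small closed ball of multipliers around $\theta^0$, on which $\mu>0$ and $\lambda\ge\mathbf 1/(2p)$.

The function $H_\theta/n$ is uniformly Lipschitz. By the law of large numbers, uniformly on the ball and in probability,
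$$H_\theta/n-\lambda\cdot z^0\ \longrightarrow\ \mathbb E[\max\{r,0\}-r1_{r^0>0}].$$
The limit vanishes at $\theta^0$ and is positive elsewhere, by Lemma 2(a). Hence, with probability tending to 1, for every $z$ within distance $c$ of $z^0$, the convex function $H_\theta-n\lambda\cdot z$ attains its minimum over the ball at an interior point $\theta$. The subgradient condition gives a vector $\bar x$ supported by $\theta$ with $f(\bar x)\in nz+\mathbb R\mathbf 1$.

Assume also the event $\mathcal G$ of the exact mode. By Proposition 2 and (7), some feasible solution has value at least $f(\bar x)-(C\ell^2/n)\mathbf 1$. Any $(1+\varepsilon)$-approximation therefore contains a solution $x$ with
$$f(x)\ge f(\bar x)-\Delta\mathbf 1,\qquad\Delta=C\ell^2/n+\varepsilon n.$$
Since $\lambda\cdot f(x)\le H_\theta=\lambda\cdot f(\bar x)$, we have $\|f(x)-f(\bar x)\|_\infty\le2p\Delta$.

Project along $\mathbf 1$. The balls of radius $O(\Delta)$ around the vectors of the approximation cover a $(p-1)$-dimensional ball of radius $cn$. There must be at least $c(n/\Delta)^{p-1}$ of them. □

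Theorem 3 is therefore optimal up to logarithmic factors throughout its range. For $p=2$ and any $\varepsilon\in[0,1]$, running the algorithm with accuracy $\min\{\varepsilon,1/n\}$ takes expected time $\tilde O(n+\min\{1/\varepsilon,n^2\})$. This is nearly linear in the size of the input and output.

### 5.4 Comparison with the worst case

Under the Strong Exponential Time Hypothesis (SETH), Subset Sum with $q$ numbers and target $T$ cannot be solved in time $T^{1-\alpha}q^{O(1)}$ for any $\alpha>0$ (Abboud et al., 2022).

**Proposition 4** *Assume SETH and fix $\alpha>0$. No algorithm computes a $(1+1/n)$-approximation in time $O(n^{p-\alpha})$ for all instances with polynomially bounded integer data and arbitrary capacity.*

**Proof:** Write the Subset Sum numbers with $p$ digits in base $B=\lceil T^{1/p}\rceil+1$. Each number becomes an item whose profits are its digits and whose weight is their sum. Add items of zero profit and unit weight until $n=2qB$.

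At most $(q+1)^{p-1}$ vectors $y\in\{0,\dots,qB\}^p$ satisfy $\sum_iy_iB^{i-1}=T$. For each of them, set $W=\sum_iy_i$. By integrality, a feasible $x$ with $(1+1/n)f(x)\ge y$ satisfies $f(x)\ge y$, and the capacity then forces $f(x)=y$. The approximations thus decide Subset Sum in time $T^{1-\alpha/p}q^{O(1)}$. □

On random instances, the same task takes expected time $\tilde O(n^{p-1})$.

## 6 Conclusions

On the random instances of Definition 1, computing all non-dominated vectors of the 0–1 multi-objective knapsack problem costs little more than writing them down. The same holds for approximations with $\varepsilon\le1/n$. Two facts account for this. A search that stops on a certificate leaves only about $m^p$ candidate states in a window, and those that nearly fill the knapsack can be found without visiting the others.

Three questions remain. For $p\ge3$ and $\varepsilon$ much larger than $1/n$, we have not obtained the bound $\tilde O(n+\varepsilon^{-(p-1)})$. Our model is continuous, whereas benchmark data are integers from a fixed range. Finally, the logarithmic factors in our analysis are large and we have performed no experiments, so the practical value of the method is untested.
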